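# Invariance & Causal Representation Learning: Identifiability from One Target with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Bing et al. (2023) showed that the invariant mechanism of a scalar target does not identify its latent causes, even when the mechanism is linear. Their model has additive noise, so the causes have the same effect on every unit. We prove that the conclusion reverses when effects vary between units. If the unit-specific part of the response is a random polynomial of any positive degree with a generic unknown law, then the first $d+2$ conditional moments of the target identify $d$ latent variables up to an affine map, whereas $d+1$ moments do not. For independent non-Gaussian linear effects, only permutation and rescaling remain, under a mild asymmetry or continuity condition. The mixing may be any measurable injection, the mean response and the latent causal model are unrestricted, and one environment with a latent density suffices. The representation error is, in probability, of the order of the root excess prediction risk.

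## 1 Introduction

Causal representation learning seeks the causal variables behind high-dimensional measurements [2]. The task is ill-posed without an inductive bias [3]. Existing guarantees typically need linear or polynomial mixing [4, 5, 6], a number of suitably different environments that grows with the latent dimension [7, 8], or at least as many labelled tasks as latent variables [9].

Bing, Wahl, Ninad and Runge [1] asked whether a simpler signal could suffice: the invariance of the mechanism that generates one observed target $Y$. They showed that robust prediction determines the composition of mechanism and encoder, but not its two factors. They then looked for a constraint on the mechanism that would force the encoder to be correct under general mixing. Linearity fixes only one latent direction. They concluded that progress might require $d$ targets or a linear mixing function.

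We show that neither is needed if effects are heterogeneous. With additive noise, $Y$ depends on its causes through a single number, the conditional mean. When units respond differently, the conditional variance, skewness and higher cumulants also depend on the causes, and they are just as invariant as the mean. The algebraic relations among these cumulants are observable and do not depend on the mixing. We prove that they determine the latent coordinates.

Our contributions are the following:

- We prove affine identifiability from one scalar target under arbitrary measurable mixing, for random polynomial responses of any degree with dependent coefficients (Theorem 1).
- We show that our condition is generic, and that exactly $d+2$ moments are needed (Theorem 2). Every additive noise mechanism with enough moments becomes identifying when the response of an arbitrarily small fraction of units is changed.
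- We obtain causal disentanglement in the sense sought in [1] for independent non-Gaussian linear effects (Theorem 3).
- We show that approximate prediction gives approximate identification with no loss in the rate (Theorem 4).

## 2 Problem setting

**Notation.** Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$. We write $\mathbb R[z]$ and $\mathbb R(z)$ for the polynomials and rational functions of $z\in\mathbb R^d$. A *scaled permutation* is the product of an invertible diagonal matrix and a permutation matrix. Densities and null sets refer to Lebesgue measure.

**Data generating process.** The latent variables $Z=(Z_1,\dots,Z_d)$ follow an arbitrary structural causal model. We observe $X=g(Z)$, where $g:\mathbb R^d\to\mathbb R^p$ is any Borel injection, together with a scalar target

$$
Y:=f(Z)+\theta(Z),\qquad \theta(z)=\sum_{|\alpha|\le r}\theta_\alpha z^\alpha. \tag{1}
$$

The function $f$ is any Borel function. The coefficient vector $\theta$ is the exogenous noise of $Y$. It is unobserved, drawn afresh for each unit, and independent of $Z$. Its law is unknown and has finite moments up to the order $K$ used below.

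The case $r=0$ is the model of [1]. We take $r\ge1$. For $r=1$ and $f=0$, equation (1) is a linear mechanism whose slopes vary between units.

Environments $Q\in\mathcal Q$ arise from interventions on $Z$. The target has no children and is never intervened on, so $f$, $g$ and the law of $\theta$ are shared by all environments. We assume only that **$Z$ has a density under some mixture $Q_0$ of the environments**. A single observational environment with a density qualifies. So does the family of all do-interventions $Z:=a$ used in [1], by drawing $a$ from a density. "Almost surely" refers to $Q_0$.

**Objective.** We want to recover $Z$ in the following sense.

**Definition 1 (Causal disentanglement, as in [1]).** A representation $\hat Z$ is *causally disentangled* if $\hat Z=MZ$ almost surely for a scaled permutation $M$.

The class (1) is closed under affine changes of $z$. Affine identifiability is therefore the best possible conclusion from the mechanism alone, unless the law of $\theta$ is restricted as in Section 4.3.

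## 3 Invariance for learning conditional cumulants

Invariance concerns the whole conditional law of the target [11]. In particular, the conditional moments

$$m_k(z)=\mathbb E\big[(f(z)+\theta(z))^k\big]$$

do not depend on the environment.

A *candidate* consists of a Borel encoder $\psi:\mathbb R^p\to\mathbb R^d$ and a mechanism of the form (1), of some degree $\hat r$. It has representation $\hat Z=\psi(X)$ and moment functions $\hat m_k$. We consider the robust problem

$$
\min_{\text{candidates}}\ \sup_{Q\in\mathcal Q}\ \mathcal R_Q,\qquad
\mathcal R_Q=\sum_{k=1}^K\mathbb E_Q\Big[\big(m_k(Z)-\hat m_k(\hat Z)\big)^2\Big]. \tag{2}
$$

When $Y^K$ is square integrable, $\mathcal R_Q$ is the excess squared loss for predicting $(Y,\dots,Y^K)$ from $X$. We use the excess loss, as in [12], because the noise level now varies across environments. For $K=1$ and additive noise, (2) differs from the objective of [1] by a constant. We call a candidate a *solution* if $\mathcal R_Q=0$ for every $Q\in\mathcal Q$.

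Let $\kappa_k(z)$ be the $k$th cumulant of $\theta(z)$, and define the *cumulant map*

$$\Gamma=(\kappa_2,\dots,\kappa_K):\mathbb R^d\to\mathbb R^{K-1}.$$

By multilinearity of cumulants,

$$
\kappa_k(z)=\sum_{\alpha_1,\dots,\alpha_k}\operatorname{cum}(\theta_{\alpha_1},\dots,\theta_{\alpha_k})\,z^{\alpha_1+\dots+\alpha_k}. \tag{3}
$$

Hence $\Gamma$ lies in the vector space $\mathcal P_r$ of polynomial maps whose component of index $k$ has degree at most $rk$. A candidate has its own cumulant map $\hat\Gamma=(\hat\kappa_2,\dots,\hat\kappa_K)$.

**Lemma 1.** *Over any class of candidates containing the truth, the minimizers of (2) are the solutions in that class. Every solution satisfies*

$$
\hat\Gamma(\hat Z)=\Gamma(Z)\quad\text{almost surely.} \tag{4}
$$

*Proof.* The truth attains the value zero. For a solution, averaging over environments gives $\mathcal R_{Q_0}=0$. The first $K$ conditional moments therefore agree almost surely, and so do the first $K$ cumulants. Cumulants of order at least two are unchanged by the shifts $f(Z)$ and $\hat f(\hat Z)$. ∎

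Under additive noise $\Gamma$ is constant, and (4) says nothing about the encoder. In general, $\Gamma(Z)$ traces out an observable piece of an algebraic variety. The question is how many polynomial parametrizations this variety has.

## 4 Invariance for causal representation learning

Besides the Nullstellensatz, we use four standard facts from algebra [13].

- **(F1)** A surjective homomorphism between finitely generated real algebras without zero divisors is injective, unless it lowers the transcendence degree.
- **(F2)** A rational function that satisfies a monic equation with polynomial coefficients is a polynomial.
- **(F3)** The transcendence degree of an algebra generated by real polynomials is the generic rank of their Jacobian.
- **(F4)** For forms of fixed degrees, having a common nonzero root in a fixed complex linear subspace is a Zariski-closed condition on the coefficients.

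### 4.1 Regular mechanisms determine the representation up to an affine map

Write $\kappa_k^*$ for the homogeneous part of degree $rk$ of $\kappa_k$, and put $\Gamma^*=(\kappa_2^*,\dots,\kappa_K^*)$.

**Definition 2 (Regularity).** The cumulant map $\Gamma\in\mathcal P_r$ is *regular* if:

- **(R1)** $\kappa_2^*>0$ on $\mathbb R^d\setminus\{0\}$, and $\Gamma^*$ has no zero in $\mathbb C^d\setminus\{0\}$;
- **(R2)** each $z_i$ is a rational function of $\kappa_2,\dots,\kappa_K$;
- **(R3)** the $d\times d$ minors of the Jacobian $D\Gamma$ have no common nonconstant factor.

Regularity is required of the true mechanism only. Condition (R3) is not used until Section 4.4.

**Theorem 1.** *Let $\Gamma$ be regular. For every solution of degree $\hat r$, there is a polynomial map $T$ with $1\le\deg T\le\hat r/r$ such that*

$$Z=T(\hat Z)\quad\text{almost surely.}$$

*In particular $\hat r\ge r$. If $\hat r<2r$, then $T$ is an invertible affine map. No encoder with fewer than $d$ coordinates yields a solution.*

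So $d$ and $r$ need not be known: one takes the smallest dimension that fits, and then the smallest degree. The theorem rests on the following lemma.

**Lemma 2.** *Let $\Gamma$ be regular.*

*(a) For almost every $z$, we have $\Gamma^{-1}(\Gamma(z))=\{z\}$ and $D\Gamma(z)$ is injective.*

*(b) Let $\hat\Gamma:\mathbb R^{m}\to\mathbb R^{K-1}$ be a polynomial map with $m\le d$. Suppose that $E=\{z:\Gamma(z)\in\hat\Gamma(\mathbb R^m)\}$ has positive measure. Then $m=d$, and $\hat\Gamma=\Gamma\circ T$ for a nonconstant polynomial map $T$ with $\deg\hat\kappa_2=2r\deg T$. If $\deg T=1$, then $T$ is invertible.*

*Proof.* (a) By (R2), there are polynomials $a_i,b$ with $b\circ\Gamma\not\equiv0$ and $z_i\,b(\Gamma(z))=a_i(\Gamma(z))$. Outside the null set $\{b\circ\Gamma=0\}$, the value $\Gamma(z)$ therefore determines $z$ through a smooth formula. Both claims follow.

(b) Let $A=\mathbb R[\kappa_2,\dots,\kappa_K]\subset\mathbb R[z]$ and $\hat A=\mathbb R[\hat\kappa_2,\dots,\hat\kappa_K]\subset\mathbb R[w]$.

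*Step 1: each $z_i$ is integral over $A$.* By (R1) and the Nullstellensatz, there is $n_0$ such that every monomial of degree $n\ge n_0$ equals $\sum_k u_k\kappa_k^*$, with $u_k$ homogeneous of degree $n-rk$. Taking real parts makes the $u_k$ real. The monomial then differs from $\sum_k u_k\kappa_k$ by a polynomial of degree less than $n$. By induction, the monomials of degree below $n_0$ generate $\mathbb R[z]$ as an $A$-module. Hence each $z_i$ satisfies a monic equation over $A$.

*Step 2: $\Gamma$ and $\hat\Gamma$ satisfy the same relations.* Suppose a polynomial $\Phi$ has $\Phi\circ\hat\Gamma\equiv0$. Then $\Phi\circ\Gamma$ vanishes on $E$, and therefore identically. So $\hat\kappa_k\mapsto\kappa_k$ defines a surjection $\hat A\to A$. The transcendence degree of $A$ is $d$ by (R2), while that of $\hat A$ is at most $m$. Thus $m=d$, and the surjection is an isomorphism by (F1).

*Step 3: construction of $T$.* By (R2), the fraction field of $A$ is $\mathbb R(z)$. The inverse isomorphism therefore extends to a field embedding $\iota:\mathbb R(z)\to\mathbb R(w)$. Put $T_i=\iota(z_i)$. By Step 1, $T_i$ satisfies a monic equation over $\hat A\subset\mathbb R[w]$, so it is a polynomial by (F2). Finally, $\hat\kappa_k=\iota(\kappa_k)=\kappa_k\circ T$.

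*Step 4: the degree of $T$.* By (a), the image of $T$ contains almost all of $E$. So $T$ is nonconstant, and it is invertible if it is affine. Let $e=\deg T$, and let $T^*\not\equiv0$ be its homogeneous part of degree $e$. The part of degree $2re$ of $\kappa_2\circ T$ is $\kappa_2^*\circ T^*$. This is nonzero by the positivity in (R1). ∎

*Proof of Theorem 1.* By (4), $Z\in E$ almost surely, so $E$ has positive measure. Lemma 2(b) gives the claim about the dimension, and a map $T$ with $2r\deg T=\deg\hat\kappa_2\le2\hat r$. Now $\Gamma(T(\hat Z))=\Gamma(Z)$ almost surely, and Lemma 2(a) gives $T(\hat Z)=Z$. ∎

**From affine to disentangled.** Theorem 1 reduces general mixing to the linear mixing that [1] proposed to assume, so methods for that case apply afterwards [4, 5, 14].

For example, let $\psi\circ g$ be continuous and let $Q_0$ have full support, so that the affine relation holds everywhere. Consider a do-intervention on a set $S$ that leaves the other variables with a density. The affine functions of $\hat Z$ that are constant in this environment are exactly the affine functions of $Z_S$. If every singleton is an intersection of target sets, intersecting these spaces recovers each $Z_i$ up to scale and shift.

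### 4.2 Generic mechanisms need exactly $d+2$ moments

**Theorem 2.** *For all $d\ge2$ and $r\ge1$, there is a nonzero polynomial $\Delta$ in the moments of $\theta$ of order at most $d+2$ with the following properties.*

*(a) If $\Delta\ne0$, then $\Gamma$ is regular for every $K\ge d+2$.*

*(b) If $\Delta\neq0$ and $K\le d+1$, there is a solution of degree $r$, with $\psi\circ g$ bijective, for which $Z$ is not almost surely a polynomial function of $\hat Z$.*

*(c) There is a finitely supported law $\nu$ such that, for every law $\mu$ of $\theta$ with $d+2$ moments, the mixture $(1-t)\mu+t\nu$ has $\Delta\ne0$ for all but finitely many $t\in[0,1]$.*

In (c), $\mu$ may describe additive noise. The linear counterexample of [1] is thus a limit of identifiable models.

*Proof.* (a) Adding cumulants preserves regularity, so take $K=d+2$. Moments and cumulants are related by a polynomial bijection with polynomial inverse. The linear map (3) from cumulant tensors to $\mathcal P_r$ is onto, because each monomial of degree at most $rk$ is a product of $k$ monomials of degree at most $r$.

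The positivity in (R1) holds whenever $\det\operatorname{Cov}(\theta)\ne0$. It remains to show that each of the other conditions holds on a nonempty Zariski-open subset of $\mathcal P_r$. We then let $\Delta$ be the product of $\det\operatorname{Cov}(\theta)$ and one nonzero polynomial vanishing outside each of these sets. In the examples below,

$$\kappa_{i+1}=z_i^{e_i},\qquad e_i=r(i+1),\qquad i\in[d].$$

*Condition (R1).* These $d$ forms have no common nonzero root. By (F4), the same holds for $\kappa_2^*,\dots,\kappa_{d+1}^*$ on a nonempty Zariski-open set.

*Condition (R2).* Let $V_n$ be the space of polynomials of degree at most $n$. Let $A_N\subset V_{rN}$ be the span of the products $\prod_k\kappa_k^{n_k}$ with $\sum_k kn_k\le N$. If

$$
2\dim A_N>\dim V_{rN+1}, \tag{5}
$$

then $A_N\cap z_iA_N\ne\{0\}$ for every $i$, which gives (R2). For fixed $N$, inequality (5) is a lower bound on the rank of a matrix whose entries are polynomial in the coefficients of $\Gamma$. It is therefore Zariski-open, and one example suffices.

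Take $\kappa_{d+2}=z_1+\dots+z_d$. The field $\mathbb C(z)$ is Galois over $\mathbb C(z_1^{e_1},\dots,z_d^{e_d})$, and the Galois group multiplies the coordinates by roots of unity. Only the identity fixes $\kappa_{d+2}$. So $\kappa_{d+2}$ has the full degree $\prod_i e_i$, and it generates $\mathbb R(z)$ over $\mathbb R(z_1^{e_1},\dots,z_d^{e_d})$.

Clearing denominators gives a nonzero polynomial $b$ and an integer $c$ such that $bz^\alpha\in A_c$ whenever $\alpha_i<e_i$ for all $i$. Every monomial of degree at most $r(N-c)$ equals such a $z^\alpha$ times $\prod_i\kappa_{i+1}^{n_i}$, with $\sum_i(i+1)n_i\le N-c$. Hence $bV_{r(N-c)}\subset A_N$. Since $\dim V_{r(N-c)}/\dim V_{rN+1}\to1$, inequality (5) holds for large $N$.

*Condition (R3).* Take instead $\kappa_{d+2}=(z_1+\dots+z_d)^{r(d+2)}$. Up to nonzero constants, the maximal minors of $D\Gamma^*$ are

$$
\prod_j z_j^{e_j-1}\qquad\text{and}\qquad (z_1+\dots+z_d)^{r(d+2)-1}\prod_{j\ne i}z_j^{e_j-1},\quad i\in[d].
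$$

Choose distinct reals $a_1,\dots,a_d$, none equal to their average, and let $L=\{(s+a_jt)_j:s,t\in\mathbb C\}$. At a nonzero point of $L$, at most one of $z_1,\dots,z_d,\sum_jz_j$ vanishes. So the minors have no common nonzero root on $L$. By (F4), this persists on a Zariski-open set.

On that set (R3) holds. Indeed, the leading form of a common nonconstant factor of the minors of $D\Gamma$ would divide every minor of $D\Gamma^*$, and it would have a nonzero root on the plane $L$.

(b) It suffices to treat $K=d+1$, so that $\Gamma$ maps $\mathbb R^d$ to $\mathbb R^d$. By our choice of $\Delta$, (R1) already holds for this $K$. Step 1 of Lemma 2 and (F3) give $\det D\Gamma\not\equiv0$, so preimages of null sets are null. By Sard's theorem, we can pick $z_0$ in the support of $Z$ such that $\Gamma(z_0)$ is a regular value.

The map $\Gamma$ is proper, since $\kappa_2(z)\to\infty$ as $|z|\to\infty$. It is not onto, since $\kappa_2\ge0$. Its degree modulo two is therefore zero, and $\Gamma(z_0)$ has a second preimage $z_1$.

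Choose disjoint neighbourhoods $U_0$ of $z_0$ and $U_1$ of $z_1$ that $\Gamma$ maps diffeomorphically onto the same set, with $Q_0(U_0\cup U_1)<1$. Let $\Psi$ exchange corresponding points of $U_0$ and $U_1$ and fix all other points. Then $\Gamma\circ\Psi=\Gamma$. We obtain a solution by taking $\hat Z=\Psi(Z)$, the true law of $\theta$, and $\hat f(w)=m_1(\Psi(w))-\mathbb E\theta(w)$.

A polynomial $T$ with $Z=T(\hat Z)$ would be the identity on a set of positive measure, and hence everywhere. This fails on $U_0$, which has positive probability.

(c) The moment vectors of finitely supported laws form a convex set. It lies in no affine hyperplane, because monomials are linearly independent. It therefore has interior points, and some $\nu$ has $\Delta\ne0$. Along the mixture, $\Delta$ is a polynomial in $t$ that is nonzero at $t=1$. ∎

### 4.3 Independent non-Gaussian effects give disentanglement

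We now consider linear effects,

$$
Y:=f(Z)+\theta_0+\theta_1Z_1+\dots+\theta_dZ_d,\qquad\theta_0,\dots,\theta_d\ \text{independent}, \tag{6}
$$

and restrict candidates to the same form. The latent variables may still be arbitrarily dependent. If $c_{k,i}$ denotes the $k$th cumulant of $\theta_i$, then

$$
\kappa_k(z)=c_{k,0}+\sum_{i=1}^d c_{k,i}z_i^k. \tag{7}
$$

In place of regularity, we assume:

- **(N)** For each $i\in[d]$, at least $d+2$ of $c_{2,i},\dots,c_{K,i}$ are nonzero.

Marcinkiewicz's theorem [15] says that a random variable with all moments and only finitely many nonzero cumulants is Gaussian or constant. So (N) holds for large $K$ whenever the slopes have all moments and are neither Gaussian nor constant.

**Theorem 3.** *Assume (6) and (N). Every solution of the form (6) is causally disentangled, provided that one of the following holds.*

*(i) Asymmetry: if $c_{k,i}=\lambda^kc_{k,j}$ for all $2\le k\le K$, with $i,j\in[d]$ and $\lambda\in\mathbb R$, then $i=j$ and $\lambda=1$.*

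*(ii) Continuity: the density of $Z$ is positive on a connected open set $\Omega$ of probability one, and $\psi\circ g$ is continuous and injective on $\Omega$.*

Condition (i) holds if the skewnesses of the slopes are nonzero and differ in absolute value. For example, Gamma slopes with distinct shapes satisfy (N) and (i) with $K=d+3$.

The proof uses two lemmas. The first applies to additive maps in general.

**Lemma 3.** *Let $\Gamma(z)=c+\sum_i\gamma_i(z_i)$ with $C^2$ curves $\gamma_i$. Suppose that on every interval the values of each $\gamma_i'$ span at least $d+2$ dimensions.*

*(a) For a dense set of $z$, and all $i\ne j$,*

$$
\gamma_i''(z_i)\notin\operatorname{span}\{\gamma_1'(z_1),\dots,\gamma_d'(z_d),\gamma_j''(z_j)\}. \tag{8}
$$

*(b) Suppose $\Gamma=\hat\Gamma\circ\Psi$ on an open set, where $\hat\Gamma(w)=\hat c+\sum_a\hat\gamma_a(w_a)$ is $C^2$ and $\Psi$ is a $C^2$ local diffeomorphism. Then $D\Psi$ is a scaled permutation at every point.*

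*Proof.* (a) Fix $i\ne j$. Every open box contains a smaller box on which the family in (8) has constant rank, both with and without $\gamma_i''$. On the smaller box, (8) holds everywhere or nowhere.

Suppose it holds nowhere. Fix all coordinates except $z_i$. Let $W$ be the span of $\gamma_j''(z_j)$ and the vectors $\gamma_l'(z_l)$ with $l\ne i$, so that $\dim W\le d$. The class $u(s)$ of $\gamma_i'(s)$ modulo $W$ satisfies $u'(s)\in\mathbb Ru(s)$. By hypothesis $u\not\equiv0$. On an interval where $u\ne0$, its direction is constant, so $\gamma_i'$ spans at most $d+1$ dimensions there. This is a contradiction. Treating the pairs $(i,j)$ in turn proves (a).

(b) Take a point satisfying (8), and let $J=D\Psi(z)$. The matrices $D\Gamma(z)$ and $D\hat\Gamma(\Psi(z))$ have the same range. Let $n_i$ and $\hat n_a$ be the classes of $\gamma_i''$ and $\hat\gamma_a''$ modulo this range. Differentiating twice gives $\delta_{il}n_i=\sum_aJ_{ai}J_{al}\hat n_a$. Multiplying by $J^{-1}$ gives

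$$
(J^{-1})_{ia}\,n_i=J_{ai}\,\hat n_a\qquad\text{for all }i,a. \tag{9}
$$

Fix $i$, and choose $a$ with $(J^{-1})_{ia}\ne0$. Since $n_i\ne0$, equation (9) makes $\hat n_a$ a nonzero multiple of $n_i$. If $J_{aj}\ne0$ for some $j\ne i$, then (9) for the pair $(j,a)$ gives $n_i\in\mathbb Rn_j$, contrary to (8). So row $a$ of $J$ is supported on column $i$.

This holds for each $i$, so $J$ is a scaled permutation. Scaled permutations form a closed subset of the invertible matrices, so the conclusion extends from the dense set to every point. ∎

**Lemma 4.** *Let $\Gamma$ and $\hat\Gamma$ have the form (7), and let $\Gamma$ satisfy (N). For almost every $z$, the matrix $D\Gamma(z)$ is injective, and every $w$ with $\hat\Gamma(w)=\Gamma(z)$ equals $Mz$ for some scaled permutation $M$ with $\hat\Gamma\circ M=\Gamma$.*

*Proof.* By (N), the curves $\gamma_i(s)=(c_{k,i}s^k)_k$ satisfy the hypothesis of Lemma 3. Choosing $z_1,\dots,z_d$ in turn makes the vectors $\gamma_i'(z_i)$ linearly independent. So some $d$ components of $\Gamma$ form a map $F$ with $\det DF\not\equiv0$. Let $\hat F$ consist of the same components of $\hat\Gamma$.

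Preimages of null sets under $F$ are null. By Sard's theorem, for almost every $z$ we have $\det DF(z)\ne0$ and $F(z)$ is a regular value of $\hat F$. Cover the regular points of $\hat F$ by countably many open sets on which $\hat F$ is invertible. This gives countably many analytic local diffeomorphisms $\Psi=\hat F^{-1}\circ F$, each defined on an open box. For almost every $z$, each solution $w$ of $\hat\Gamma(w)=\Gamma(z)$ equals $\Psi(z)$ for one of them.

The analytic map $\hat\Gamma\circ\Psi-\Gamma$ vanishes either identically or only on a null set. After discarding countably many null sets, only branches of the first kind remain. For such a branch, Lemma 3(b) and connectedness of the box give $\Psi_{\sigma(i)}(z)=\phi_i(z_i)$ for a permutation $\sigma$. Differentiating in $z_i$ gives

$$
c_{k,i}s^{k-1}=\hat c_{k,\sigma(i)}\,\phi_i(s)^{k-1}\phi_i'(s).
$$

Divide these equations for two orders $k<k'$ with $c_{k,i}c_{k',i}\ne0$. It follows that $(\phi_i(s)/s)^{k'-k}$ is a nonzero constant for $s\neq0$. By analyticity, $\phi_i(s)=\lambda_is$. So $\Psi$ is a scaled permutation $M$, and the polynomial identity $\hat\Gamma\circ M=\Gamma$ extends to $\mathbb R^d$. ∎

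*Proof of Theorem 3.* Let $G$ be the group of scaled permutations $S$ with $\Gamma\circ S=\Gamma$. It preserves the positive definite form $\sum_ic_{2,i}z_i^2$, so it is finite. Any two matrices in Lemma 4 differ by an element of $G$. By (4), there is thus one $M$ with $M^{-1}\hat Z\in GZ$ almost surely.

(i) Suppose $S\in G$ has $(Sz)_j=\lambda z_i$. Comparing coefficients gives $c_{k,i}=\lambda^kc_{k,j}$ for all $k$. Hence $G=\{I\}$.

(ii) The map $\Phi=M^{-1}\circ\psi\circ g$ is continuous, so $\Phi(z)\in Gz$ for every $z\in\Omega$. Remove from $\Omega$ the fixed spaces of elements of $G$ that have codimension at least two, and the intersections of distinct fixed hyperplanes. The remaining set $\Omega'$ is connected and dense in $\Omega$. We claim that near each $z\in\Omega'$, the map $\Phi$ agrees with a single element of $G$.

If $z$ has trivial stabilizer, this follows from continuity. Otherwise its stabilizer is $\{I,\rho\}$ for a reflection $\rho$. There is then $S\in G$ such that, near $z$, the map $\Phi$ equals $S$ or $S\rho$ on each side of the mirror. Different choices on the two sides would give $\Phi(\rho y)=\Phi(y)$, contradicting injectivity. This proves the claim. By connectedness and continuity, $\Phi$ is one element of $G$ on all of $\Omega$. ∎

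**Role of the assumptions.** If (i) fails, then $G$ contains a nontrivial element. Applying it only inside a suitable $G$-invariant ellipsoid gives a discontinuous solution that is not disentangled. So (i) is necessary when arbitrary measurable encoders are allowed.

Some non-Gaussianity is needed even for smooth encoders. If $\theta_1$ and $\theta_2$ are standard Gaussian, then $\Gamma$ depends on $(z_1,z_2)$ only through $z_1^2+z_2^2$. Rotating these coordinates by an angle that depends on the radius, and adjusting $\hat f$, gives a nonlinear solution for every $K$.

**Nonparametric effects.** Lemma 3 also covers mechanisms $Y:=f(Z)+\sum_iF_i(Z_i,\varepsilon_i)$ with independent noises and $C^2$ cumulant curves. Suppose the true curves satisfy its hypothesis and $Q_0$ has full support. Then every solution of this form for which $\psi\circ g$ is a $C^2$ diffeomorphism recovers $Z$ up to permutation and coordinatewise monotone maps.

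### 4.4 Practical considerations

With finite data, (2) is solved only approximately. We show that a small prediction error forces a proportionally small representation error. We treat two settings:

- **(A)** $\Gamma$ is regular and candidates have degree $r$. Here $\mathcal P=\mathcal P_r$, and $\mathcal G$ is the affine group.
- **(B)** The assumptions of Theorem 3(i) hold. Here $\mathcal P$ is the space of maps of the form (7), and $\mathcal G$ is the group of scaled permutations.

**Theorem 4.** *In either setting, let $\mathcal B\subset\mathcal P$ be a compact set whose members satisfy $\hat\kappa_2^*>0$ on $\mathbb R^d\setminus\{0\}$. For every $\eta>0$ there are $C,\delta_0>0$ with the following property. Every candidate with $\hat\Gamma\in\mathcal B$ and $\mathcal R_{Q_0}=\delta^2\le\delta_0^2$ admits $T\in\mathcal G$ such that*

$$
Q_0\big(|T(\hat Z)-Z|>C\delta\big)\le\eta .
$$

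The proof is in Appendix A. The constants do not depend on the encoder, so the bound applies to candidates fitted to data. If least squares on pooled samples reaches excess risk $O_P(\delta_n^2)$ with $\delta_n\to0$, then the aligned representation of a new observation has error $O_P(\delta_n)$.

## 5 Outlook

The impossibility results of [1] remain valid for additive noise. Our guarantees need heterogeneity of a specified form, and they concern the latent variables whose effects are heterogeneous. They hold on the region covered by the environments and make no claim about extrapolating the encoder.

The constants in Theorem 4 are not explicit. We expect them to deteriorate as the heterogeneity vanishes and as $d$ grows, since high moments are hard to estimate. Quantifying this, and solving (2) efficiently, remain open.

**Conclusion.** The invariant mechanism of one scalar target can identify latent causal variables under unrestricted mixing. Generic polynomial heterogeneity determines them up to an affine map from $d+2$ moments. Independent non-Gaussian slopes determine them up to permutation and scale, under asymmetry or continuity.

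## References

[1] S. Bing, J. Wahl, U. Ninad, J. Runge. Invariance & causal representation learning: prospects and limitations. arXiv:2312.03580, 2023.

[2] B. Schölkopf et al. Toward causal representation learning. *Proc. IEEE*, 2021.

[3] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. ICML, 2019.

[4] C. Squires, A. Seigal, S. Bhate, C. Uhler. Linear causal disentanglement via interventions. ICML, 2023.

[5] I. Lee, T. Jin, B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

[6] K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio. Interventional causal representation learning. ICML, 2023.

[7] J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. NeurIPS, 2023.

[8] I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.

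[9] S. Lachapelle et al. Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. ICML, 2023.

[10] V. Sevetlidis. A fiber criterion for representation identifiability in supervised learning. arXiv:2606.01092, 2026.

[11] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction. *JRSS B*, 2016.

[12] A. Agarwal, T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT, 2022.

[13] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[14] S. Bing, U. Ninad, J. Wahl, J. Runge. Identifying linearly-mixed causal representations from multi-node interventions. CLeaR, 2024.

[15] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.

[16] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

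[17] D. Yao, D. Rancati, R. Cadei, M. Fumero, F. Locatello. Unifying causal representation learning with the invariance principle. ICLR, 2025.

[18] K. Ahuja, D. Mahajan, V. Syrgkanis, I. Mitliagkas. Towards efficient representation identification in supervised learning. arXiv:2204.04606, 2022.

[19] I. Khemakhem, R. Monti, D. Kingma, A. Hyvärinen. ICE-BeeM: identifiable conditional energy-based deep models based on nonlinear ICA. NeurIPS, 2020.

[20] G. Roeder, L. Metz, D. Kingma. On linear identifiability of learned representations. ICML, 2021.

[21] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

[22] W. Nelson, M. Fumero, T. Karaletsos, F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

[23] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS, 2023.

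[24] J. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Math.*, 1983.

[25] R. Beran, P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 1992.

[26] S. Basu, Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.*, 2000.

[27] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

## A Proof of Theorem 4

Lemma 2 in setting (A), and Lemma 4 with $G=\{I\}$ in setting (B), give two facts.

- **(U1)** If $\hat\Gamma\in\mathcal P$ and $\Gamma(Z)\in\hat\Gamma(\mathbb R^d)$ almost surely, then $\hat\Gamma=\Gamma\circ T$ for some $T\in\mathcal G$.
- **(U2)** For almost every $z$, we have $\Gamma^{-1}(\Gamma(z))=\{z\}$ and $D\Gamma(z)$ is injective.

We also need an infinitesimal version of (U1). Let $\mathfrak g$ be the tangent space of $\mathcal G$ at the identity. It consists of the affine vector fields in (A), and of the fields $(\lambda_1z_1,\dots,\lambda_dz_d)$ in (B). Put $\mathcal T=\{D\Gamma\,v:v\in\mathfrak g\}\subset\mathcal P$.

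**Lemma 5.** *If $b\in\mathcal P$ and $b(z)\in\operatorname{range}D\Gamma(z)$ on a set of positive measure, then $b\in\mathcal T$.*

*Proof.* The minors of order $d+1$ of $[D\Gamma,b]$ vanish on a set of positive measure, and hence identically. Since $D\Gamma$ has generic rank $d$, we get $b=D\Gamma\,v$ for a rational vector field $v$.

*Setting (A).* By Cramer's rule, the product of $v$ with any $d\times d$ minor of $D\Gamma$ is polynomial. The reduced denominators of $v$ thus divide every minor, so $v$ is polynomial by (R3).

Suppose $v$ has degree $e\ge2$, with leading part $v^*$. Component $k$ of $b$ has no terms of degree $rk-1+e$, so $D\Gamma^*v^*=0$. But $D\Gamma^*$ has generic rank $d$, by (F3) and Step 1 of Lemma 2 applied to $\Gamma^*$. Hence $v^*=0$, a contradiction. So $v$ is affine.

*Setting (B).* Work on a box where $v$ has no poles. For $i\ne j$, apply $\partial_i\partial_j$ to $b=\sum_lv_l\gamma_l'$. This gives

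$$
0=(\partial_jv_i)\gamma_i''+(\partial_iv_j)\gamma_j''+\sum_l(\partial_i\partial_jv_l)\gamma_l'.
$$

Lemma 3(a) yields $\partial_jv_i=0$, so $v_i$ depends only on $z_i$. Separating variables in component $k$ shows that $v_i(s)\in\operatorname{span}\{s,s^{1-k}\}$ whenever $c_{k,i}\ne0$. Two such orders force $v_i(s)=\lambda_is$. ∎

*Proof of Theorem 4.* Suppose the claim fails for some $\eta$. Then there are candidates with cumulant maps $\Gamma_n\in\mathcal B$, representations $\hat Z_n$ and risks $\delta_n^2\to0$ such that

$$
Q_0\big(|T(\hat Z_n)-Z|>n\delta_n\big)>\eta\qquad\text{for all }T\in\mathcal G. \tag{10}
$$

Theorems 1 and 3 imply $\delta_n>0$. Below, $O_P$ refers to $Q_0$, and we pass to subsequences freely. Since cumulants are polynomials in moments,

$$
R_n:=\Gamma_n(\hat Z_n)-\Gamma(Z)=O_P(\delta_n).
$$

*Step 1: convergence of the cumulant maps.* We may assume that $\Gamma_n\to\Gamma_\infty\in\mathcal B$ and that $R_n\to0$ almost surely. By compactness, $\hat\kappa_2(w)\to\infty$ as $|w|\to\infty$, uniformly over $\mathcal B$. So the sequence $\hat Z_n$ is almost surely bounded, and its limit points show that $\Gamma(Z)\in\Gamma_\infty(\mathbb R^d)$. By (U1), $\Gamma_\infty=\Gamma\circ T$.

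Replace $(\Gamma_n,\hat Z_n)$ by $(\Gamma_n\circ T^{-1},T(\hat Z_n))$. This changes neither $R_n$ nor (10), and now $\Gamma_n\to\Gamma$.

*Step 2: alignment.* Let $\Pi$ be a linear projection of $\mathcal P$ onto $\mathcal T$. Consider the map $(\Gamma',S)\mapsto\Pi(\Gamma'\circ S-\Gamma)$ on $\mathcal P\times\mathcal G$. Its derivative in $S$ at $(\Gamma,\mathrm{id})$ is $v\mapsto D\Gamma\,v$, an isomorphism from $\mathfrak g$ to $\mathcal T$.

The implicit function theorem gives $S_n\to\mathrm{id}$ with $\Pi(\Gamma_n\circ S_n-\Gamma)=0$. After reparametrizing by $S_n$, we have $\Pi(\Gamma_n-\Gamma)=0$, and $\hat Z_n$ is still almost surely bounded. Put $t_n=\|\Gamma_n-\Gamma\|\to0$, for any norm on $\mathcal P$.

*Step 3: a first bound.* For almost every $z$,

$$
\sup_{w\ne z}\frac{|w-z|}{|\Gamma(w)-\Gamma(z)|}<\infty.
$$

For bounded $w$ this follows from (U2). For large $w$ it follows from the at least quadratic growth of $\kappa_2$. Since

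$$
\Gamma(\hat Z_n)-\Gamma(Z)=R_n-(\Gamma_n-\Gamma)(\hat Z_n), \tag{11}
$$

we obtain $\hat Z_n-Z=O_P(\delta_n+t_n)$. If $t_n/\delta_n$ were bounded along a subsequence, this would contradict (10). Hence $\delta_n/t_n\to0$ and $\hat Z_n-Z=O_P(t_n)$.

*Step 4: linearization.* We may assume $(\Gamma_n-\Gamma)/t_n\to b$, where $\|b\|=1$ and $\Pi b=0$. Dividing (11) by $t_n$ and expanding at $Z$ gives

$$
D\Gamma(Z)\,\frac{\hat Z_n-Z}{t_n}+b(Z)\longrightarrow0\quad\text{in probability.}
$$

So $b(Z)\in\operatorname{range}D\Gamma(Z)$ almost surely. Lemma 5 gives $b\in\mathcal T$, and therefore $b=\Pi b=0$. This contradicts $\|b\|=1$. ∎

## B Detailed related work

**Invariance and representations.** Invariant causal prediction [11] selects causes among observed variables, and invariant risk minimization [16] aims at robust predictors. Our question and the robust formulation come from [1]. Sevetlidis [10] gives a general account of why a predictor need not determine its factorization. Yao et al. [17] identify latent blocks that share a known invariance across views or datasets. We use only the conditional law of one target.

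**Identifiability from labels.** Lachapelle et al. [9] use labelled tasks whose weight vectors span the latent space. Model (6) can be read as giving each unit its own task, which is seen once and never labelled. Ahuja et al. [18] obtain a single-task result under independence and further assumptions on the latent distribution.

Conditional exponential family models [19, 20] are linearly identifiable, even from one sufficiently rich label. There the representation is the natural parameter, and the log-density is linear in it up to normalization. Mechanisms of the form (1) do not generally have this structure. Auxiliary-variable ICA [21] needs the latent variables to be independent given the label, which typically fails when the label is their common effect. Approximate identifiability is studied in [22].

**Structured decoders.** The cumulant map acts as a structured decoder, although the actual mixing is unrestricted. Ahuja et al. [6] prove affine identifiability for polynomial decoders whose coefficient matrix has full column rank, which needs at least one output per monomial. Our degree comparison resembles theirs. Lemma 2 needs only $d+1$ outputs, because it uses the classical uniqueness of the normalization of a variety in place of a linear inverse.

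Taking mixed second derivatives of an additive identity, as in Lemma 3, follows [21, 23]. Those works require $2d$ jointly independent derivative vectors, whereas Lemma 3 places a condition on each curve separately. The geometric question behind it goes back to the double translation manifolds of Lie and Wirtinger [24].

**Random coefficients and tomography.** Random coefficient regression recovers the law of $\theta$ from observed regressors [25]. Here both that law and the regressors are unknown. For $r=1$ and $f=0$, the law of $Y$ given $X$ is a projection of the law of $\theta$ along the unknown vector $(1,Z)$. The use of moment relations to recover unknown projection directions is established in tomography [26], where the directions have unit length. The role of non-Gaussianity in Theorem 3 parallels linear ICA [27], with independence required of the effects and not of the latent variables.
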